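# Attainable Radius of Convergence of Recursive Nonlinear Optimal Regulators under Normwise Rounding Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Taylor series of the value function of a nonlinear regulator can be generated by linear equations with uniformly bounded condition numbers. The paper determines how much of its region of convergence survives when every step is solved with normwise relative error at most $\epsilon$. The data are entire, the input penalty is quadratic or of tanh saturation type, and the linearized closed loop is negative definite in the chosen coordinates. Let $r^*$ be the exact radius of convergence, and let $\rho\le r^*$ be the radius up to which the optimal closed-loop field $X$ satisfies $z^HX(z)\ne0$ at all complex $z\neq0$. On smaller balls, the accumulated error is $O(\epsilon)$ uniformly in the order. If $\rho<r^*$, there are at least two states, and the normalized errors are independent and uniformly distributed, then for small $\epsilon$ the computed radius is almost surely close to $\rho$. If $\rho<r^*<\infty$, the worst-case number of digits needed grows linearly along an infinite sequence of orders. Finally, an open set of two-state problems is constructed on which $r^*/\rho$ exceeds any given number in all admissible linear coordinates.

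## 1. Introduction

Power series are among the oldest tools for solving the Hamilton–Jacobi–Bellman (HJB) equation. In the method of Al'brekht (1961) and Lukes (1969), a Riccati equation gives the quadratic part of the value function, and each later term solves a linear equation. Corbin and Kramer (2026) carried the method to very large state dimensions at low order. Elias, Sun and Motee (2026) described its triangular Toeplitz structure and its truncation error for scalar systems in exact arithmetic.

Very high orders were pursued by Sadegh and Almubarak (2020), who report expansions of order 300. They proved that a linear change of coordinates makes the condition numbers of all the linear equations uniformly bounded. They then estimated the region of convergence (ROC) from the growth of the computed coefficients. Their conditioning result concerns one step at a time. It leaves open whether the whole recursion is stable, and hence whether the computed coefficients exhibit the true ROC.

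Accumulated errors have been studied mainly for series in one variable. Parasitic solutions of linear recurrences are classical (Gautschi, 1967). Navarrete and Viswanath (2014) and Mezzarobba (2020) give rigorous bounds for series inversion and for linear recurrences. The closest work is that of Telen, Van Barel and Verschelde (2020), who give a rough estimate of the precision lost in block triangular Toeplitz systems with a fixed block size. In the HJB recursion the block size grows with the order. As a result, instability can occur even when the closed loop has no second equilibrium, real or complex, to generate a parasitic solution.

In this paper, we find the exact limit of the recursion in the normwise error model, which is the model that a condition number describes. The limit is a *tangency radius* $\rho$, determined by the optimal closed loop. Under the assumptions of Section 2, we prove the following.

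1. The recursion is stable on every ball of radius less than $\rho$ (Theorem 3.5).
2. If $n\ge2$ and $\rho<r^*$, arbitrarily small uniform random errors almost surely reduce the radius to about $\rho$, in almost every direction (Theorem 4.2).
3. If $\rho<r^*<\infty$, errors of size $e^{-cN}$ can already destroy the coefficient of degree $N$, for infinitely many $N$ (Theorem 4.4).
4. On an open set of problems, the loss is as large as desired in all linear coordinates that make the linearized closed loop negative definite (Theorem 5.1).

Several ideas are borrowed. The symbol calculus is due to Arveson (1998). That perturbed Toeplitz matrices are governed by their symbols is the theme of Reichel and Trefethen (1992). The worst-case errors are chosen as in the rotation method of Millionshchikov (1969), and Appendix D adapts Ostrowski's classical overconvergence argument. Transversality of holomorphic vector fields to spheres was studied for other purposes by Douady and Ito (Ito, 1994).

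Section 2 states the problem and the error model. Section 3 describes the propagation of errors and proves stability. Section 4 contains the lower bounds, Section 5 the examples, and Section 6 concluding remarks. The lemmas and propositions are proved in Appendices A–D.

## 2. Problem Statement

Consider the system and cost
$$\dot x=f(x)+g(x)u,\qquad \int_0^\infty \big(Q(x)+R(u)\big)\,dt,\qquad x\in\mathbb R^n .$$
With $\Psi$ the convex conjugate of $R$, the HJB equation is $H(x,V_x)=0$, where
$$H(x,p)=p^Tf(x)-\Psi\big(g(x)^Tp\big)+Q(x).$$
We make three assumptions.

**A₁** The functions $f,g,Q$ are entire and real on $\mathbb R^n$. Moreover $f(0)=0$, $Q(0)=0$, $Q_x(0)=0$, $Q_{xx}(0)>0$, and $(f_x(0),g(0))$ is stabilizable.

**A₂** Either $\Psi(v)=\frac12v^TR_1^{-1}v$ with $R_1>0$, or $\Psi(v)=\kappa^{-2}\sum_i\ln\cosh(\kappa v_i)$ with $\kappa>0$.

By Lukes (1969), the local value function $V=\sum_{d\ge2}V_d$, with $V_d$ homogeneous of degree $d$, is analytic near the origin. Write the optimal closed-loop field as
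$$X(x)=H_p(x,V_x)=\sum_{j\ge0}X_j(x),\qquad \deg X_j=j+1,\qquad X_0(x)=F_cx .$$

**A₃** $F_c+F_c^T<0$.

**Remark.** The second choice in A₂ produces tanh input saturation. A linear change of coordinates always achieves A₃, and this is the purpose of Algorithm 2 of Sadegh and Almubarak (2020). We call coordinates satisfying A₃ *admissible*.

### 2.1 Norms

Let $\mathbb B_r$ be the open ball of radius $r$ in $\mathbb C^n$, and let $\mathbb S$ be the unit sphere with normalized surface measure. The space $\mathcal H_d$ of forms of degree $d$ has dimension $m_d=\binom{n+d-1}{d}$. We give it the norm
$$\Big\|\sum c_\alpha x^\alpha\Big\|^2=\sum|c_\alpha|^2\,\alpha!/d! .$$
For $h\in\mathcal H_d$ and any form $h'$, it has the standard properties
$$|h(z)|\le\|h\|\|z\|^d,\quad \|hh'\|\le\|h\|\|h'\|,\quad \sum_i\|\partial_ih\|^2=d^2\|h\|^2,\quad \|h\|^2=m_d\!\int_{\mathbb S}|h|^2. \tag{1}$$

This is the Euclidean norm in the monomial basis of Sadegh and Almubarak, whose coefficient matrices satisfy $\|P_k\|_F=(k+1)\|V_{k+1}\|$. Their radius
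$$r^*=\big(\limsup_d\|V_d\|^{1/d}\big)^{-1}$$
is, by (1), the radius of the largest ball $\mathbb B_r$ on which $V$ is holomorphic.

For a formal series $h$ with homogeneous parts $[h]_d$, put
$$\|h\|_{r,N}=\sum_{d\le N}\|[h]_d\|r^d,\qquad |h|_{r,N}=\sum_{d\le N}d\,\|[h]_d\|r^d .$$
We omit $N$ when $N=\infty$, and we sum over components for vector fields. The norm $\|\cdot\|_{r,N}$ is submultiplicative. For an operator $E$, the norm of its restriction to $\mathcal H_d$ is written $\|E\|_{(d)}$. The letters $C$ and $c$ denote positive constants that may change from line to line.

### 2.2 The Recursion with Rounding Errors

For a real formal series $U=\sum_{d\ge2}U_d$, define the residual $\mathcal F(U)=H(x,U_x)$ and the field $X^U=H_p(x,U_x)$. The part $X_j^U$ depends only on $U_2,\dots,U_{j+2}$. Set
$$A_j^Uh=d^{-1}h_x^TX_j^U\qquad(h\in\mathcal H_d,\ d\ge1).$$
The superscript is dropped when $U=V$. If $W$ starts at degree $d$, then
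$$\mathcal F(U+W)=\mathcal F(U)+W_x^TX^U+O(x^{2d-2}). \tag{2}$$
Hence, given the terms $U_{<d}$ already computed, the exact outcome of step $d$ is
$$S_2=V_2,\qquad S_d=-(dA_0^U)^{-1}[\mathcal F(U_{<d})]_d\quad(d\ge3).$$

On $\mathcal H_{k+1}$, the operator $A_0$ is the matrix $M_k$ of Sadegh and Almubarak. Their Lemma 3.3 states that $\sup_k\|M_k^{-1}\|<\infty$ under A₃.

An **$\epsilon$-run** is a series generated by
$$U_d=S_d+\epsilon\|S_d\|\,\xi_d,\qquad \xi_d\in\mathcal H_d\text{ real},\quad\|\xi_d\|\le1\qquad(d\ge2). \tag{3}$$
It is **random** if the $\xi_d$ are independent and uniformly distributed in the real unit balls. We always take $\epsilon\le\frac12$, and so small that $X_0^U$ still satisfies A₃. Writing $s_d=d\|S_d\|$ and $e_d=\epsilon s_d\xi_d$, we have
$$[\mathcal F(U)]_d=A_0^Ue_d\quad(d\ge3),\qquad \tfrac12s_d\le d\|U_d\|\le\tfrac32s_d. \tag{4}$$

The computed radius, and the computed directional radius along a real unit vector $\upsilon$, are
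$$\tilde r=\big(\limsup\|U_d\|^{1/d}\big)^{-1},\qquad \tilde r_\upsilon=\big(\limsup\|\nabla U_d(\upsilon)\|^{1/d}\big)^{-1}.$$
These are the quantities of Section 4 of Sadegh and Almubarak, evaluated on the computed coefficients.

**Remark.** Model (3) grants every step a relative accuracy that does not deteriorate with the order. It is not a description of any particular floating-point program. Cancellation in the right-hand sides can make a program worse, and sparsity can make it better. All results below concern (3).

### 2.3 The Tangency Radius

**Proposition 2.1.** *The field $X$ is holomorphic on $\mathbb B_{r^*}$. For each $r<r^*$ there is a constant $C$ such that*
$$H(x,V_x+w)=w^TX+\sum_{|\beta|\ge2}h_\beta(x)w^\beta,\qquad\|h_\beta\|_r\le C^{|\beta|}. \tag{5}$$

With $z^H$ the conjugate transpose, define
$$\rho=\sup\{r\le r^*:\ z^HX(z)\ne0\text{ for all }z\in\mathbb B_r\setminus\{0\}\}.$$
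Assumption A₃ gives $\rho>0$. On the real ball of radius $\rho$, the function $\|x\|^2$ is a strict Lyapunov function for the optimal closed loop.

## 3. Error Propagation in the Nonlinear Regulator Recursion

### 3.1 Propagation Operators and Their Symbols

Put $D_j^U=(A_0^U)^{-1}A_j^U$, so that $D_0^U=I$. Define $B_\ell^U$ by the formal identity
$$\sum_{\ell\ge0}B_\ell^U\zeta^\ell=\Big(\sum_{j\ge0}D_j^U\zeta^j\Big)^{-1}.$$
The operator $B_\ell^U$ is real, raises the degree by $\ell$, and depends only on $U_2,\dots,U_{\ell+2}$. It carries an error $\ell$ steps forward, and for $\ell\le d-3$ it does so exactly.

**Proposition 3.1.** *For every run and $1\le\ell\le d-3$,*
$$(d+\ell)S_{d+\ell}=Y_{d,\ell}+\sum_{i=0}^{\ell-1}B^U_{\ell-i}\,e_{d+i}, \tag{6}$$
*where $Y_{d,\ell}$ depends only on $U_{<d}$.*

At high degree, these operators behave like scalar functions on the sphere. For $\omega\in\mathbb S$, define
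$$a^U(\zeta,\omega)=\zeta^{-1}\omega^HX^U(\zeta\omega),\qquad \sum_{\ell\ge0}b^U_\ell(\omega)\zeta^\ell=\frac{a^U(0,\omega)}{a^U(\zeta,\omega)} .$$
For $z=\zeta\omega$ we have $z^HX(z)=|\zeta|^2a(\zeta,\omega)$. Thus tangencies are the poles of the second series.

**Proposition 3.2.** *For fixed $\ell$, the norms $\|B^U_\ell\|_{(d)}$ are bounded in $d$, and*
$$\limsup_{d\to\infty}\|B^U_\ell\|_{(d)}\le\max_{\mathbb S}|b^U_\ell|,\qquad \lim_{d\to\infty}\frac{\|B^U_\ell|_{\mathcal H_d}\|_F^2}{m_d}=\|b^U_\ell\|^2_{L^2(\mathbb S)} .$$

### 3.2 Stability Inside the Tangency Radius

The first lemma bounds the inverse of the whole linearized recursion. The second restores the nonlinear terms.

**Lemma 3.3.** *For $r<\rho$ there is a constant $C$ such that $|W|_{r,N}\le C\|W_x^TX\|_{r,N}$ for all $N$ and all formal series $W=\sum_{d\ge2}W_d$.*

**Lemma 3.4.** *For $r<\rho$ there are $C,\eta_0>0$ with the following property. Let $U^\tau$, $0\le\tau\le1$, be series starting at degree 2 whose coefficients are continuous in $\tau$, with $U^0=V$. Let $0<\eta\le\eta_0$, and suppose that for all $\tau$ and $N$,*
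$$|U^\tau-V|_{r,N}\le1\ \Longrightarrow\ \|\mathcal F(U^\tau)\|_{r,N}\le\eta .$$
*Then $|U^1-V|_r+\|X^{U^1}-X\|_r\le C\eta$.*

**Theorem 3.5.** *Assume A₁–A₃ and let $r<\rho$. There are $C,\epsilon_0>0$ such that every $\epsilon$-run with $\epsilon\le\epsilon_0$ satisfies*
$$|U-V|_r+\|X^U-X\|_r\le C\epsilon .$$
*In particular, $\tilde r\ge r$.*

*Proof.* Let $U^\tau$ be the run with errors $\tau\xi_d$. Its coefficients are continuous in $\tau$, and $U^0=V$. The quadratic part of its residual is $O(\epsilon)$. By (4), the part of degree $d\geq3$ has norm at most $C\epsilon d\|U_d^\tau\|$. Therefore
$$\|\mathcal F(U^\tau)\|_{r,N}\le C\epsilon\big(1+|V|_r+|U^\tau-V|_{r,N}\big).$$
Since $|V|_r<\infty$, Lemma 3.4 applies. ∎

## 4. Computed Radius of Convergence and Required Precision

When $\rho=r^*$, Theorem 3.5 shows that no radius is lost as $\epsilon\to0$. This section shows that the theorem is also sharp when $\rho<r^*$.

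### 4.1 Random Errors

**Lemma 4.1.** *If $\rho<t_1<r^*$, then the set $\{\ell:\|b_\ell\|_{L^2}\ge t_1^{-\ell}\}$ meets every interval of positive integers of some fixed length.*

**Theorem 4.2.** *Assume A₁–A₃, $n\ge2$ and $\rho<r^*$. For every $t>\rho$ there is $\epsilon_0>0$ such that, for each $0<\epsilon\le\epsilon_0$, the random $\epsilon$-run satisfies $\tilde r\le t$ almost surely. Moreover, for each real unit vector $\upsilon$, almost surely $\tilde r_\upsilon=\tilde r$.*

Together with Theorem 3.5 and Fubini's theorem, this says that the computed ROC is almost surely a ball, up to a null set. Its radius tends to $\rho$ as $\epsilon\to0$.

*Proof.* **Step 1: a delay at which amplification outweighs $\epsilon$.** Choose $r<\rho<t_1<\min(t,r^*)$ with $t_1^2<rt$. On $\{|\zeta|\le r\}\times\mathbb S$, the function $a$ is bounded away from zero, and $|a^U-a|\le C\epsilon$ by Theorem 3.5. Cauchy's estimate gives
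$$\max_{\mathbb S}|b_\ell^U-b_\ell|\le C\epsilon r^{-\ell}\qquad\text{for all }\ell .$$
By Lemma 4.1, we can choose $\ell=\ell(\epsilon)\geq1$ such that
$$\|b_\ell\|_{L^2}\ge t_1^{-\ell},\qquad 4\le\epsilon(t/t_1)^\ell\le C .$$
Then $\ell\to\infty$ as $\epsilon\to0$, and $\epsilon r^{-\ell}\le C\big(t_1^2/(rt)\big)^\ell t_1^{-\ell}$. So for small $\epsilon$ every run has $\|b_\ell^U\|_{L^2}\ge\frac12t_1^{-\ell}$, and hence
$$\epsilon\|b_\ell^U\|_{L^2}\ge2t^{-\ell}. \tag{7}$$
Fix such an $\epsilon$ and its $\ell$.

**Step 2: errors do not cancel.** Condition on $\xi_2,\dots,\xi_{\ell+2}$, which fixes $B_1^U,\dots,B_\ell^U$. For $d\ge\ell+3$, let $Y'=Y_{d,\ell}+B_\ell^Ue_d$. Let $y$ and $y'$ be the unit vectors along $Y_{d,\ell}$ and $Y'$, taken to be zero if these vanish. Then $y$ is independent of $\xi_d$, and $y'$ is independent of $\xi_{d+1},\xi_{d+2},\dots$.

If $\xi$ is uniform in the unit ball of $\mathbb R^m$ and $h$ is 1-Lipschitz, then
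$$\mathbb P\big(|h(\xi)-\mathbb Eh(\xi)|>\eta\big)\le2e^{-cm\eta^2}$$
with an absolute constant $c$ (Vershynin, 2018, Section 5.2). Also $\mathbb E\|B\xi\|^2=\|B\|_F^2/(m+2)$ for any matrix $B$. Since $n\ge2$, we have $m_d\ge d+1$. Proposition 3.2 and the Borel–Cantelli lemma now show that almost surely, as $d\to\infty$,
$$\|B_\ell^U\xi_d\|\to\|b^U_\ell\|_{L^2},\qquad\langle y,B_\ell^U\xi_d\rangle\to0,\qquad\langle y',B^U_{\ell-i}\xi_{d+i}\rangle\to0\quad(0<i<\ell).$$

Projecting $Y'$ onto the orthogonal complement of $y$ and using (7), we get $\|Y'\|\ge(2t^{-\ell}-o(1))s_d$. The inner product of (6) with $y'$ then gives
$$s_{d+\ell}\ge(2t^{-\ell}-o(1))\,s_d-o(1)\sum_{0<i<\ell}s_{d+i}.$$
Consequently, for all large $d$,
$$s_{d+i}\,t^{d+i}\ge s_d\,t^d\qquad\text{for some }i\in\{1,\dots,\ell\}. \tag{8}$$
Indeed, if this fails for every $i<\ell$, the preceding inequality proves it for $i=\ell$.

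**Step 3: the run does not terminate.** We have $s_2>0$. Suppose that $q$ is the last index with $s_q>0$. Then $U=U_{<q}+U_q$ is a polynomial, and $[\mathcal F(U)]_d=0$ for all $d>q$ by (4).

Given $U_{<q}$, these are polynomial equations in $U_q$, which is uniformly distributed in a ball. If they hold with positive conditional probability, they hold identically in $U_q$. Differentiating them in the directions $x_i^q$ shows that $X_j^U=0$ for every $j\ge1$. This contradicts (7). Hence almost surely $s_d>0$ for infinitely many $d$.

Iterating (8) from a large such $d$ gives $\limsup s_dt^d>0$. By (4), $\tilde r\le t$.

**Step 4: directions.** The number $\xi_d(\upsilon)$ is the component of $\xi_d$ along the unit vector $(\upsilon^Tx)^d$. Its density is therefore at most $C\sqrt{m_d}$. Conditioning on $S_d$ in (3), we obtain
$$\mathbb P\big(|U_d(\upsilon)|<\epsilon\|S_d\|\,d^{-2}m_d^{-1/2}\big)\le Cd^{-2}.$$
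Almost surely only finitely many of these events occur. Since $d|U_d(\upsilon)|\le\|\nabla U_d(\upsilon)\|\le d\|U_d\|$ and $m_d$ grows polynomially, $\tilde r_\upsilon=\tilde r$. ∎

### 4.2 A Linear Lower Bound on the Number of Digits

Theorem 4.2 does not say at what order the damage appears. For that we need amplification over delays proportional to the degree, which Proposition 3.2 does not provide.

**Lemma 4.3.** *Let $\rho<t<r^*$. There are positive integers $K$, $K'\ge2K$ and $L_0$ such that, whenever $L\ge L_0$ and $d\ge K'L$, some $\ell\in[L,KL]$ satisfies $\|B_\ell\|_{(d)}\ge t^{-\ell}$.*

**Theorem 4.4.** *Assume A₁–A₃ and $\rho<t<r^*<\infty$. There is $c>0$ such that, for infinitely many $N$, some $\epsilon$-run with $\epsilon\le e^{-cN}$ has $\|U_N\|\ge t^{-N}$.*

Since $\|V_N\|\le(r^*)^{-N}e^{o(N)}$, such a coefficient is too large by an exponential factor.

*Proof.* Choose $\rho<t_1<t_2<t$ and $t_3>r^*$, and apply Lemma 4.3 with $t_1$. Choose an integer $M\geq2$ with $(t_2/t_3)^{1/M}>t_2/t$. There are arbitrarily large $d_1$ with $\|V_{d_1}\|\ge t_3^{-d_1}$. For such a $d_1$, put
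$$L=\lfloor d_1/K'\rfloor,\qquad\epsilon=(t_1/t_2)^L .$$
Make no errors below degree $d_1$. Since $KL\le d_1-3$, we have $B_\ell^U=B_\ell$ for $\ell\le KL$.

Having reached degree $d=d_i$, take $\ell$ from Lemma 4.3. Choose a real unit vector $\xi_d$ at which $B_\ell$ attains its norm on $\mathcal H_d$, with its sign such that $\langle Y_{d,\ell},B_\ell\xi_d\rangle\ge0$. Make no further errors before degree $d_{i+1}=d+\ell$. By (6) and $\ell\ge L$,
$$s_{d+\ell}\ge\epsilon t_1^{-\ell}s_d\ge t_2^{-\ell}s_d .$$

Let $N$ be the first $d_i\ge Md_1$, and make no errors from degree $N$ on. Then
$$N\|U_N\|=s_N\ge t_2^{-N}(t_2/t_3)^{d_1}\ge\big(t_2^{-1}(t_2/t_3)^{1/M}\big)^N .$$
The right side exceeds $Nt^{-N}$ for large $d_1$. Finally, $N\le(M+1)d_1\le CL$, so $\epsilon\le e^{-cN}$. ∎

The linear rate is optimal. For fixed $r<\rho$, large $N$ and $\epsilon=(r/(2r^*))^N$, Theorem 3.5 gives $\|U_d-V_d\|\le C2^{-N}(r^*)^{-d}$ for all $d\le N$.

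## 5. Examples

Both examples have two states, two inputs and $R(u)=\frac12u^Tu$.

### 5.1 A Polynomial System with Perfectly Conditioned Steps

Consider
$$\dot x_1=u_1,\qquad\dot x_2=u_2-2x_1u_1,\qquad Q=\tfrac12\big(x_1^2+(x_2+x_1^2)^2\big).$$
In the coordinates $y=(x_1,x_2+x_1^2)$, the system is $\dot y=u$ and $Q=\frac12y^Ty$. Hence $V=Q$, $r^*=\infty$, and
$$X(x)=(-x_1,\ -x_2+x_1^2).$$
Every $M_k$ equals $-I$, and the origin is the only equilibrium in $\mathbb C^2$. Nevertheless,
$$a(\zeta,\omega)=-1+\zeta\,\omega_1^2\bar\omega_2,\qquad\rho=\Big(\max_{\mathbb S}|\omega_1|^2|\omega_2|\Big)^{-1}=\frac{3\sqrt3}{2}.$$
For every sufficiently small $\epsilon>0$, the random run almost surely has radius close to $2.598$, although the exact value function is a quartic polynomial.

Adding $x_1^4/(2\Lambda^2)$ to $Q$ changes the first control to $-x_1\sqrt{1+x_1^2/\Lambda^2}$ and makes $r^*=\Lambda$. By Hurwitz's theorem, $\rho<3$ for large $\Lambda$. Theorem 4.4 applies to this variant.

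### 5.2 Systems That No Linear Transformation Repairs

Let $\mathrm{Rot}(\vartheta)$ be the rotation matrix through the possibly complex angle $\vartheta$. The map $\Theta(x)=\mathrm{Rot}(x^Tx)x$ preserves $x^Tx$ and has the entire inverse $y\mapsto\mathrm{Rot}(-y^Ty)y$. Consider
$$\dot x=\Theta_x(x)^{-1}Gu,\qquad G=\mathrm{diag}(1,3),\qquad Q=\tfrac12x^Tx. \tag{9}$$

For a real invertible matrix $T$, let $\rho_T$ and $r_T^*$ be the two radii in the coordinates $Tx$. Scaling $T$ scales both radii, so we normalize its least singular value to be 1.

**Theorem 5.1.** *For every $\Lambda\ge2$ there are a ball in $\mathbb C^2$ and a number $\delta>0$ with the following property. Let $f,g,Q$ satisfy A₁ and differ from the data of (9) by less than $\delta$ on this ball. Then, for every normalized $T$ that gives admissible coordinates,*
$$\rho_T<\tfrac43,\qquad r^*_T\ge\Lambda .$$

Truncating the Taylor series of the input matrix in (9) shows that this open set contains polynomial systems with the cost $\frac12(x^Tx+u^Tu)$. For each problem in the set, the exact series converges on $\|x\|<\Lambda$. By Theorem 4.2, for any admissible $T$ and all small $\epsilon>0$, the random run almost surely diverges at almost every $x$ with $\|x\|>\frac43$.

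*Proof.* In the coordinates $y=\Theta(x)$, problem (9) is the linear quadratic problem $\dot y=Gu$, $Q=\frac12y^Ty$. Its closed loop is $\dot y=-Gy$, so its tangency radius is infinite. Choose $r$ with $\Theta(\overline{\mathbb B}_\Lambda)\subset\mathbb B_r$, and take a ball containing $\Theta^{-1}(\mathbb B_{2r})$.

In the $y$ coordinates, the perturbed data differ from the linear quadratic data by $O(\delta)$ on $\mathbb B_{2r}$, and hence in the norm $\|\cdot\|_r$. Join the two sets of data by a segment, with Hamiltonians $H^\tau$. For small $\delta$, all these problems satisfy A₁, and the Taylor coefficients of their value functions $U^\tau$ are continuous in $\tau$.

The residual of $U^\tau$ in the linear quadratic problem is $(H^0-H^\tau)(y,U_y^\tau)$. Its norm $\|\cdot\|_{r,N}$ is $O(\delta)$ whenever $|U^\tau-U^0|_{r,N}\le1$. Lemma 3.4 gives $|U^1-U^0|_r=O(\delta)$. Returning to $x$, the perturbed value function is holomorphic on $\mathbb B_\Lambda$, and its closed-loop field there is within $O(\delta)$ of that of (9). Since $T^{-1}\mathbb B_\Lambda\subset\mathbb B_\Lambda$, we get $r_T^*\ge\Lambda$.

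For (9), differentiating $x^Tx=y^Ty$ along the closed loop gives $x^TX(x)=-y^TGy$. With $\upsilon=(\cos\vartheta,\sin\vartheta)^T$ and $|\vartheta|\le\pi/2$, this yields
$$a(\zeta,\upsilon)=\cos(2\vartheta+2\zeta^2)-2 .$$
This function vanishes at $\zeta^2=-\vartheta+\frac i2\operatorname{arccosh}2$, where $|\zeta|^4<3<(4/3)^4$. By Hurwitz's theorem and compactness in $\vartheta$, such a zero persists for small $\delta$. Thus, for every real unit vector $\upsilon$, the perturbed field satisfies $\upsilon^TX(\zeta\upsilon)=0$ for some $0<|\zeta|<\frac43$.

Given $T$, choose $\upsilon$ with $T^TT\upsilon=\upsilon$. At the point $z=\zeta T\upsilon$, the transformed field is $TX(\zeta\upsilon)$, and
$$z^HTX(\zeta\upsilon)=\bar\zeta\,\upsilon^TX(\zeta\upsilon)=0,\qquad\|z\|=|\zeta|<\tfrac43 .$$
Hence $\rho_T<\frac43$. ∎

The proof also shows that these value functions depend stably on the data throughout $\mathbb B_\Lambda$. The loss of radius is therefore caused by the recursion.

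## 6. Conclusion

In the normwise error model, the stepwise conditioning result of Sadegh and Almubarak extends to stability of the whole recursion up to the tangency radius. For $n\geq2$ it extends no further. An ROC estimated from very high order coefficients at fixed precision can thus reflect the tangency radius instead of a singularity of the value function. The discrepancy can be arbitrarily large in all admissible linear coordinates.

Future work may determine the corresponding radius for componentwise errors, and the order at which random errors first become visible. Section 5.2 also suggests nonlinear changes of coordinates as a remedy, since one such change makes the tangency radius of (9) infinite.

## Appendix A. Proofs of Propositions 2.1, 3.1 and 3.2

*Proposition 2.1.* Let $r<r'<r^*$. We claim that $H(x,V_x+w)$ is holomorphic and bounded for $x\in\mathbb B_{r'}$ and $w$ in a small polydisc. This is clear for quadratic $\Psi$.

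In the saturated case, let $g_i$ be the columns of $g$. The HJB equation and the identity theorem give
$$\prod_i\cosh(\kappa g_i^TV_x)=\exp\big(\kappa^2(V_x^Tf+Q)\big)\quad\text{on }\mathbb B_{r^*}.$$
So no factor vanishes. By compactness, the same is true of $\cosh(\kappa g_i^T(V_x+w))$ on a convex neighborhood of $\overline{\mathbb B}_{r'}\times\{0\}$. The logarithms therefore extend there, which proves the claim.

Cauchy's estimates in $w$ give $\sup_{\mathbb B_{r'}}|h_\beta|\le C^{|\beta|}$. By (1), any bounded holomorphic $h$ on $\mathbb B_{r'}$ satisfies $\|h\|_r\le\sum_d\sqrt{m_d}\,(r/r')^d\sup|h|$. This proves (5). ∎

*Proposition 3.1.* Apply (2) at $U_{<d}$ with $W=U-U_{<d}$. Since $d+\ell<2d-2$ and $\ell+2<d$, equation (4) becomes
$$\sum_{j=0}^iD_j^U\big((d+i-j)U_{d+i-j}\big)=e_{d+i}-(A_0^U)^{-1}[\mathcal F(U_{<d})]_{d+i},\qquad0\le i\le\ell .$$
Solve this triangular system with the $B_j^U$, and use $(d+\ell)S_{d+\ell}=(d+\ell)U_{d+\ell}-e_{d+\ell}$. ∎

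*Proposition 3.2.* On the Hilbert sum $\bigoplus_{d\geq0}\mathcal H_d$, let $Z_i$ be multiplication by $x_i$. Checking on monomials shows that $Z_i^*=d^{-1}\partial_i$ on $\mathcal H_d$ for $d\ge1$.

We use Theorem 5.7 of Arveson (1998): the $C^*$-algebra $\mathcal T$ generated by the $Z_i$ contains the identity and the compact operators, and there is a surjective $*$-homomorphism $\pi:\mathcal T\to C(\mathbb S)$ with $\pi(Z_i)=\omega_i$ whose kernel is the compact operators.

We have $A_j^U=\sum_iX^U_{j,i}(Z)Z_i^*\in\mathcal T$, with $\pi(A_j^U)=\omega^HX^U_j(\omega)$. Redefine $A_0^U$ to be the identity on constants, which does not change its symbol. It is then boundedly invertible, so its inverse lies in $\mathcal T$. It follows that $B_\ell^U\in\mathcal T$ and $\pi(B_\ell^U)=b_\ell^U$.

The distance from $B_\ell^U$ to the compact operators is $\max|b_\ell^U|$, and every compact $E$ has $\|E\|_{(d)}\to0$. This proves the first limit.

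For the second, let $\tau_d(E)$ be the normalized trace of the compression of $E\in\mathcal T$ to $\mathcal H_d$. Any weak$^*$ limit point of these states vanishes on the compact operators, so it is given by a probability measure on $\mathbb S$. Unitary substitutions in $x$ preserve each $\tau_d$ and rotate the symbols. The measure is therefore the normalized surface measure, and $\tau_d(E)\to\int_{\mathbb S}\pi(E)$. Take $E=(B_\ell^U)^*B_\ell^U$. ∎

## Appendix B. Proofs of Lemmas 3.3 and 3.4

*Lemma 3.3.* Put $\hat W=\sum dW_d$ and $D=\sum_jD_j$, so that $W_x^TX=A_0D\hat W$. It suffices to prove $\|\hat W\|_{r,N}\le C\|D\hat W\|_{r,N}$.

Fix $r<r'<\rho$. By (1) and Cauchy's estimates, there is a constant $C_0$ with
$$\sup_d\|D_j\|_{(d)}\le C_0r'^{-j},\qquad \max_{\mathbb S}|b_\ell|\le C_0r'^{-\ell}.$$
Choose $q$ such that $2C_0^2(q+1)\sum_{i>q}(r/r')^i\le\frac12$. By Proposition 3.2, there is $d_0$ such that $\|B_\ell\|_{(d)}\le2C_0r'^{-\ell}$ for all $\ell\le q$ and $d\ge d_0$. Now
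$$\Big(\sum_{\ell\le q}B_\ell\Big)D=I+\sum_{i>q}E_i,\qquad E_i=\sum_{\ell\le q}B_\ell D_{i-\ell}.$$
The sum $\sum_{i>q}r^i\|E_i\|_{(d)}$ is at most $\frac12$ for $d\ge d_0$, and it is finite for each $d<d_0$. None of these operators lowers the degree, so
$$\|\hat W\|_{r,N}\le C\|D\hat W\|_{r,N}+\tfrac12\|\hat W\|_{r,N}+C\|\hat W\|_{r,\min(N,d_0)} .$$
The last term is at most $C\|D\hat W\|_{r,N}$, because $[\hat W]_d=\sum_{\ell\le d-2}B_\ell[D\hat W]_{d-\ell}$ and only $d\le d_0$ occurs. The lemma follows. ∎

*Lemma 3.4.* Fix $N$, and put $W=U^\tau-V$ and $y(\tau)=|W|_{r,N}$. By (5),
$$W_x^TX=\mathcal F(U^\tau)-\sum_{|\beta|\ge2}h_\beta W_x^\beta .$$
The terms of degree at most $N$ in the sum involve only $W_{\le N}$, and $\|\partial_iW_{\le N}\|_r\le y/r$. By Lemma 3.3, there are constants $C_1$ and $0<y_0\le\min(1,1/(2C_1))$, independent of $N$, such that
$$y\le y_0\ \Longrightarrow\ y\le C_1\eta+C_1y^2\ \Longrightarrow\ y\le2C_1\eta .$$
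Take $\eta_0<y_0/(2C_1)$. Since $y$ is continuous and $y(0)=0$, we get $y(1)\le2C_1\eta$. Now let $N\to\infty$. The bound on $X^{U^1}-X$ follows by differentiating (5) in $w$ and substituting $w=W_x$. ∎

## Appendix C. Proof of Lemma 4.1

Suppose that the complementary set $\mathcal N$ contains arbitrarily long intervals. Fix $\rho<t_2<t_1$. Then
$$\int_{\mathbb S}\sum_{\ell\in\mathcal N}|b_\ell|^2t_2^{2\ell}<\infty,$$
so $b_\ell(\omega)=O(t_2^{-\ell})$ on $\mathcal N$ for almost every $\omega$. The set of $\omega$ for which $a(\cdot,\omega)$ has a zero in $|\zeta|<t_2$ is nonempty, and it is open by Hurwitz's theorem. Fix an $\omega$ with both properties.

Choose $t_3<t_2$ so that $a(\cdot,\omega)$ has a zero inside the circle $|\zeta|=t_3$ and none on it. Subtracting the principal parts of $a(0,\omega)/a(\zeta,\omega)$ inside this circle gives
$$b_\ell(\omega)=c_\ell+O(t_3^{-\ell}).$$
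Here $c_\ell$ is a nonzero solution of a linear recurrence, of some order $q$, whose characteristic roots are the reciprocals of those zeros.

Thus $(c_\ell,\dots,c_{\ell+q-1})^T=\Phi^\ell v$, where $v\ne0$ and $\Phi^{-1}$ has spectral radius less than $t_3$. For arbitrarily large $\ell$, all of $\ell,\dots,\ell+q-1$ lie in $\mathcal N$. Along these $\ell$,
$$\|v\|\le\|\Phi^{-\ell}\|\,O(t_3^{-\ell})\to0,$$
which is a contradiction. ∎

## Appendix D. Proof of Lemma 4.3

Fix $\omega$ such that $a(\zeta):=a(\zeta,\omega)$ has a zero in $|\zeta|<t$. Choose $t'<t$ so that the disc $|\zeta|<t'$ contains a zero of $a$ and its boundary contains none. Remove from this disc small disjoint closed discs around the zeros, and call the remaining domain $\Omega$. It contains $0$.

Put $\mathcal Lh=h_x^TX$, $\lambda(x)=\omega^Hx$ and $\nu=\mathcal L\lambda$, so that $\nu(\zeta\omega)=\zeta a(\zeta)$. Constants below do not depend on $d$, $L$ or $K$.

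**Step 1: a test solution.** By A₃, there are $r_0<\rho$ and $\gamma>0$ such that the real-time trajectories of $X$ starting in $\mathbb B_{r_0}$ satisfy $\|x(\tau)\|\le e^{-\gamma\tau}\|x(0)\|$. On this ball, define
$$W(x(0))=-\int_0^\infty\lambda(x(\tau))^d\,d\tau .$$
The function $W$ is holomorphic, with $|W(x)|\le\|x\|^d/(\gamma d)$ and $\mathcal LW=\lambda^d$. Hence $(d+\ell)W_{d+\ell}=B_\ell A_0^{-1}\lambda^d$. Since $\|\lambda^d\|=1$, the Taylor coefficients of $\psi(\zeta)=d\,\zeta^{-d}W(\zeta\omega)$ satisfy
$$|\psi_\ell|\le C\|B_\ell\|_{(d)}. \tag{10}$$

**Step 2: an approximate solution.** Let $\chi_0=1/\nu$ and $\chi_{j+1}=\mathcal L\chi_j/\nu$, and define
$$W^J=\sum_{j=0}^{J-1}\frac{(-1)^j\lambda^{d+j+1}\chi_j}{(d+1)\cdots(d+j+1)} .$$
Applying $\mathcal L$ makes the sum telescope:
$$\mathcal LW^J=\lambda^d-\frac{(-1)^J\lambda^{d+J}\nu\chi_J}{(d+1)\cdots(d+J)}. \tag{11}$$

Fix $0<r_1<r_0$. Choose $\tau_0>0$ so small that $\nu\ne0$ on all trajectory segments of duration $\tau_0$ that start on $\{\zeta\omega:|\zeta|=r_1\}$. Let $\mathcal C$ be the union of these segments and $\{\zeta\omega:\zeta\in\partial\Omega\}$. It is a compact subset of $\mathbb B_{r^*}$ on which $\nu\neq0$.

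The function $\chi_j$ is the $j$-th time derivative of $1/\nu$ along the local complex flow of $X/\nu$. Cauchy's estimate gives $|\chi_j|\le C^{j+1}j!$ on $\mathcal C$. Take $J=\lfloor\theta d\rfloor$ with $\theta>0$ small and fixed. Then, on $\mathcal C$,
$$d^{-j}|\lambda^j\chi_j|\le C(Cj/d)^j\le Cj2^{-j}/d\qquad(1\le j\le J). \tag{12}$$

By induction, $\chi_j=N_j/\nu^{2j+1}$, where $N_0=1$ and $N_{j+1}=\nu\mathcal LN_j-(2j+1)N_j\mathcal L\nu$. Each $N_j$ is holomorphic on $\mathbb B_{r^*}$ and is $O(\|x\|^j)$ at the origin. Therefore
$$\varphi(\zeta)=d\,\zeta^{-d}W^J(\zeta\omega)$$
is holomorphic wherever $|\zeta|<r^*$ and $a(\zeta)\ne0$, including at $\zeta=0$. By (12) on $\partial\Omega$ and the maximum principle,
$$|\varphi-1/a|\le C/d\quad\text{on }\Omega. \tag{13}$$

**Step 3: comparison.** Integrate $\mathcal L(W-W^J)$ along one of the trajectory segments. By (11) and (12), the integral is $O(r_1^d2^{-J})$. At the final point, both $W$ and $W^J$ are $O(r_1^de^{-\gamma\tau_0d})$. Hence $|\psi-\varphi|\le Ce^{-cd}$ on $|\zeta|=r_1$, and so $|\psi_\ell-\varphi_\ell|\le Ce^{-cd}r_1^{-\ell}$. With (10), this gives a constant $c_1>0$ such that
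$$|\varphi_\ell|\le C\big(\|B_\ell\|_{(d)}+t^{-\ell}\big)\qquad(\ell\le c_1d). \tag{14}$$

**Step 4: a long gap is impossible.** Suppose that $KL\le c_1d$ and that $\|B_\ell\|_{(d)}<t^{-\ell}$ for all $\ell\in[L,KL]$. Let $\Pi$ be the Taylor polynomial of $\varphi$ of degree $KL$.

By (13), $|\varphi_\ell|\le C^{\ell+1}$ for all $\ell$. By (14), the terms of $\Pi$ with $\ell\geq L$ have a bounded sum on $|\zeta|\le t'$. Thus $|\varphi-\Pi|\le C_2^L$ on $\Omega$, with $C_2$ independent of $K$.

Let $\mathcal G$ be the Green function of $\Omega$ with pole at $0$. Since $\varphi-\Pi$ vanishes to order greater than $KL$ at $0$, the function $\log|\varphi-\Pi|+KL\,\mathcal G$ is subharmonic. The maximum principle gives
$$|\varphi-\Pi|\le\big(C_2e^{-K\mathcal G}\big)^L\quad\text{on }\Omega.$$

Take a circle $\Gamma\subset\Omega$, centered at $0$, that encloses the removed discs. Fix $K$ so that $C_2e^{-K\mathcal G}\le\frac12$ on $\Gamma$, and then fix an integer $K'\ge\max(2K,K/c_1)$. For $d\ge K'L$, estimate (13) now gives
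$$|1-a\Pi|\le C\big(d^{-1}+2^{-L}\big)\quad\text{on }\Gamma .$$
This is less than 1 for large $L$. But $1-a\Pi$ is holomorphic inside $\Gamma$ and equals 1 at a zero of $a$. This contradicts the maximum principle. ∎
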